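\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\rm T}}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{The detection boundary and exact power of the\\ random projection Bayes factor ensemble in high dimensional MANOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zoh and Xie compare several high dimensional normal means by computing a Bayes factor on each of $N$ random projections of the data and counting how many exceed a threshold. The available consistency theorems for this and related ensembles keep $N$ fixed, and they require a signal that a single projection already detects. We determine the limiting distribution and the power of the ensemble with no restriction on how $N$ and the dimension $p$ grow with the sample size $n$. The covariance matrix is unknown and may have unbounded condition number. When its eigenvalues are bounded above and below, the ensemble, calibrated by random rotations, is consistent if and only if the largest squared distance between group means is of larger order than $\sqrt p/n+p/(n^{3/2}\sqrt N)$. Zoh and Xie require order $p/n$, and the best later results require $p/n^{3/2}$. Thus of order $p/n$ projections are necessary and sufficient for the minimax rate. With more projections, $p/n\to\infty$ and a balanced design, the exact minimax power is attained. We also find the limiting size when the cut-off is simulated under the identity covariance. The main tool is a dimension-free inequality which shows that an ensemble of bounded, orthogonally invariant scores is close to a quadratic form, under the alternative as well as under the null.
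\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $G$ normal populations in $\R^p$ with means $\mu_1,\dots,\mu_G$ and a common unknown covariance matrix $\Sigma$. With $\delta_{lk}=\mu_l-\mu_k$ and $\cP=\{(l,k):1\le l<k\le G\}$, the MANOVA problem is to test
\begin{equation}\label{eq:hyp}
H_0:\ \delta_{lk}=0\text{ for all }(l,k)\in\cP\qquad\text{against}\qquad H_1:\ \delta_{lk}\ne0\text{ for some }(l,k)\in\cP .
\end{equation}
If $p$ exceeds the total sample size $n$, the sample covariance matrix is singular and Hotelling's $T^2$ is undefined. One can drop that matrix from the statistic \cite{BS,CQ}, regularize it \cite{Li}, or project the data to a random subspace of dimension $m<n$ \cite{LJW}. A single projection discards much of the signal, so in practice many are combined. The $T^2$ statistics themselves are averaged in \cite{Thulin} and in the second arXiv version of \cite{LJW}. The $p$-values are averaged in \cite{RAPTT} and combined by the Cauchy rule in \cite{Ouyang,Zhao}. In \cite{Zoh18} each projection casts a vote through a Bayes factor, and Zoh and Xie \cite{ZX} extend this voting test to \eqref{eq:hyp}.

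Theorem 1 of \cite{ZX} shows that, for the recommended tuning, the log Bayes factor of a projection $\bPhi$ is bounded in probability under $H_0$, and diverges if $\|\Sigma\|=O(1)$ and $\|\bPhi\T\delta_{lk}\|\to\infty$. Consistency of the ensemble for fixed $N$ is deduced from this. For well-conditioned $\Sigma$ the condition reads $\|\delta_{lk}\|^2\gg p/n$. For two groups, the weaker condition $\|\delta_{12}\|^2\gg p/n^{3/2}$ suffices in \cite{LJW,RAPTT} and in the recent papers \cite{Ouyang,PRAPTT,Zhao}. The most precise result known to us is that of Zhao \cite{Zhao}, who obtains the joint normal limit of a fixed number of projected two-sample statistics. Srivastava \cite{PRAPTT} shows, by an example with $m=1$, that the null law of the average $p$-value depends on $\Sigma$, and restores the level by permutation. The size distortion for larger $m$ is left undetermined there.

These consistency conditions are no better than what one projection achieves. When $p\gg n$ they are far from the minimax rate $\sqrt p/n$. Limit theorems for finitely many projections cannot close the gap. In that regime the votes are asymptotically independent, while the behavior of a large ensemble is governed by their vanishing dependence.

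We compute this dependence. The vote count, which is a discontinuous function of maxima over pairs, turns out to be equivalent to a weighted \emph{sum} of ridge quadratic forms in the population covariance, plus Monte Carlo noise. This gives a necessary and sufficient condition for consistency, and the exact power (Theorem~\ref{thm:power}). Section~\ref{sec:test} describes the tests. Section~\ref{sec:theory} contains the results and their proofs. Section~\ref{sec:app} applies them to well-conditioned covariance matrices, and Section~\ref{sec:concl} concludes.

\section{Bayes factor-based tests}\label{sec:test}

We observe independent vectors $X_{ig}\sim\mathcal N_p(\mu_g,\Sigma)$, $1\le i\le n_g$, $1\le g\le G$, with $\Sigma$ positive definite. Let $\overline X_g$ be the group means and $S$ the pooled sample covariance matrix. Put
\[
n=\sum_g n_g,\quad \nu=n-1,\quad d=G-1,\quad \ell=n-m-G+1,\quad n_{0,lk}=(1/n_l+1/n_k)^{-1},
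\]
where $1\le m<\min(p,n-G)$. The level $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order, and $\Rightarrow$ for convergence in law.

\subsection{Bayes factor based on the pooled covariance matrix}

For a $p\times m$ matrix $\bPhi$ of full rank, let
\[
f_{lk}=\frac{\ell\, n_{0,lk}}{(n-G)m}(\overline X_l-\overline X_k)\T\bPhi(\bPhi\T S\bPhi)^{-1}\bPhi\T(\overline X_l-\overline X_k),\qquad f_{\max}=\max_{\cP}f_{lk}.
\]
Let $c_n$ be the $(1-\alpha)^{1/|\cP|}$ quantile of the $F_{m,\ell}$ distribution. The prior scales chosen in \cite[Section 2.4]{ZX} are $\tau_{lk}=n_{0,lk}/\eta$ with $\eta=c_n-1$. Their pooled Bayes factor is then
\begin{equation}\label{eq:BF}
\log BF^{PL}(\bPhi)=\frac{\nu-m}2\log(1+\eta)-\frac\nu2\log\Big(1+\frac{\eta\,\ell}{\ell+mf_{\max}}\Big).
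\end{equation}
It increases with $f_{\max}$. The evidence threshold $\gamma$ is its value at $f_{\max}=c_n$.\footnote{This is the calibration described in \cite[Section 2.4]{ZX}. The closed form printed there contains an extra factor $\eta/(1+\eta)$, which we do not use.}

\subsection{Ensemble test}

Let $\bPhi_1,\bPhi_2,\dots$ be dense projections, that is, independent standard Gaussian $p\times m$ matrices, independent of the data. Orthonormalizing their columns does not change $f_{lk}$. The ensemble statistic is
\[
\psi_N=\frac1N\sum_{u=1}^N \mathbf 1\{BF^{PL}(\bPhi_u)\ge\gamma\}=\frac1N\sum_{u=1}^N \mathbf 1\{f_{\max}(\bPhi_u)\ge c_n\}.
\]
We allow $N=\infty$, with $\psi_\infty=\E(\psi_1\mid\text{data})$.

In \cite{ZX} the cut-off for $\psi_N$ is simulated under $\Sigma=I$. Corollary~\ref{cor:size} shows that this does not control the level, so we calibrate by rotations \cite{Langsrud}. Let $\mathbf X$ be the $n\times p$ data matrix. Let $O$ be a $\nu\times n$ matrix with orthonormal rows orthogonal to the vector of ones, whose first $d$ rows are constant on each group. The statistic $\psi_N$ depends on the data only through $O\mathbf X$. Let $\psi_N^*$ be the same statistic computed from $HO\mathbf X$ with fresh projections, where $H$ is an independent Haar orthogonal $\nu\times\nu$ matrix. The test is
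\begin{equation}\label{eq:test}
\text{reject }H_0\text{ if }\psi_N>\hat c,\qquad \hat c=\inf\{c:\Pr(\psi_N^*>c\mid\text{data})\le\alpha\}.
\end{equation}
It does not use $\Sigma$. We denote its rejection probability by $\beta_n$.

\subsection{Canonical form}

Write $Y=O\mathbf X\Sigma^{-1/2}=M+Z$, where $Z$ is a standard Gaussian $\nu\times p$ matrix. For a matrix $X$ with $\nu$ rows, $X_0$ denotes the first $d$ rows and $X_\perp$ the others. Thus $M_\perp=0$, and $H_0$ says that $M=0$. Let $P=UU\T$ be the orthogonal projection onto the range of $\Sigma^{1/2}\bPhi$, with $U\T U=I_m$. The projected noncentrality is
\[
\Lambda(\bPhi)=M_0PM_0\T,\qquad \lambda(\bPhi)=\tr\Lambda(\bPhi).
\]
For a $\nu\times m$ matrix $X$ put
\[
T(X)=X_0(X_\perp\T X_\perp)^{-1}X_0\T,\quad A(X)=\frac{(\ell/m)T(X)-I_d}{s_n},\quad s_n^2=\frac2m+\frac2\ell,\quad a_n=ms_n .
\]
There are unit vectors $e_{lk,n}\in\R^d$ with $e_{lk,n}\T Y_0=\sqrt{n_{0,lk}}\,(\overline X_l-\overline X_k)\T\Sigma^{-1/2}$. Hence
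\begin{equation}\label{eq:fmax}
f_{\max}=1+s_n\cM_n\{A(YU)\},\qquad \cM_n(A)=\max_{\cP}e_{lk,n}\T Ae_{lk,n}.
\end{equation}

Define $\kappa>0$ by $\tr\Sigma(\Sigma+\kappa I)^{-1}=m$. The results are expressed through
\begin{equation}\label{eq:K}
K=\Sigma(\Sigma+\kappa I)^{-1},\qquad \rho=\frac{\tr K^2}m,\qquad D=\Big(\tr K^2+\frac mN\Big)^{1/2},
\end{equation}
and, with $\bar\mu=\sum_gn_g\mu_g/n$,
\begin{equation}\label{eq:lambda}
\Lambda=M_0KM_0\T,\qquad\lambda=\tr\Lambda=\sum_gn_g(\mu_g-\bar\mu)\T(\Sigma+\kappa I)^{-1}(\mu_g-\bar\mu).
\end{equation}
Note that $m/p\le\rho<1$, with equality on the left exactly when $\Sigma$ is a multiple of $I$.

\section{Theoretical justifications}\label{sec:theory}

All limits are as $n\to\infty$. The quantities $p$, $N$, $\Sigma$ and $\mu_g$ may depend on $n$ in any way, subject to those of the following conditions that are named in a statement.
\begin{description}
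\item[Assumption 1] $G$ is fixed, $n_g/n\to\theta_g\in(0,1)$, and $m/n\to y\in(0,1)$.
\item[Assumption 2] $\limsup\rho<1$.
\item[Assumption 3] $\|K\|/D\to0$.
\end{description}
The choice of $m$ in \cite{ZX} corresponds to $y=1/2$. Let $\sigma_1\ge\dots\ge\sigma_p$ and $k_1\ge\dots\ge k_p$ be the eigenvalues of $\Sigma$ and $K$. Assumption 2 holds if $p\ge2m$ and $\sigma_{\lceil m/2\rceil}\le C\sigma_{2m}$. Indeed $k_{2m}\le1/2$ gives $\sigma_{2m}\le\kappa$, so $1-k_j\ge1/(C+1)$ for $j\ge\lceil m/2\rceil$, and $m(1-\rho)=\sum k_j(1-k_j)\ge m/(2C+2)$. This allows polynomially decaying spectra, and nearly $m/2$ spikes of arbitrary size. Since $\|K\|\le1$, Assumption 3 holds for every $\Sigma$ if $p=o(n^2)$ or $N=o(n)$. It holds for all $p$ and $N$ if the condition number is bounded.

Under Assumption 1, $a_n^2\sim2m/(1-y)$, and we may choose $O$ so that $e_{lk,n}\to e_{lk}$. Let $\cM$ be the corresponding limit of $\cM_n$. Up to an isometry, $e_{lk}$ is the unit vector in $\R^G$ proportional to the vector with entries $\theta_l^{-1/2}$ and $-\theta_k^{-1/2}$ in positions $l$ and $k$, and zeros elsewhere. So the $e_{lk}$ span $\R^d$, and the matrices $e_{lk}e_{lk}\T$ are linearly independent, as their off-diagonal entries show.

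Let $\Xi,\Xi_0,\Xi_1,\dots$ be independent symmetric $d\times d$ matrices with density proportional to $\exp(-\tr\Xi^2/2)$. Put
\[
z=\Phi^{-1}\{(1-\alpha)^{1/|\cP|}\}>0,\qquad \pi=\Pr\{\cM(\Xi)\ge z\},\qquad B=\E[\Xi\,\mathbf 1\{\cM(\Xi)\ge z\}].
\]
The vector $(e_{lk}\T\Xi e_{lk})_{\cP}$ is nondegenerate normal, with unit variances and nonnegative correlations. Slepian's inequality gives $0<\pi\le\alpha$. The matrix $B$ is the gradient at $0$ of $\Theta\mapsto\Pr\{\cM(\Xi+\Theta)\ge z\}$. Hence
\begin{equation}\label{eq:B}
B=\sum_{\cP}w_{lk}\,e_{lk}e_{lk}\T,
\end{equation}
where the $w_{lk}>0$ are the partial derivatives at $(z,\dots,z)$ of the distribution function of that normal vector. In particular $B$ is positive definite. For $G=2$ we have $\pi=\alpha$ and $B=\Phi'(z_\alpha)$.

\subsection{Consistency of $BF^{PL}$}

We begin with finitely many projections. For two groups, the correlation $r$ below and the unconditional joint limit are in \cite{Zhao}, and the shift for one projection is in \cite{BS,LJW}. We need matrix and conditional versions.

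\begin{lemma}\label{lem:finite}
Suppose Assumption 1 holds. Let $\Sigma$ and the means be arbitrary and the projections deterministic.
\begin{enumerate}
\item Fix $k$, and suppose $\tr(P_uP_v)/m\to\rho_0$ for $1\le u<v\le k$. Put $r=(1-y)\rho_0/(1-y\rho_0)$. Given $Y$, the law of $\{A(HYU_u)\}_{u\le k}$ converges weakly in probability to that of $(\sqrt r\,\Xi_0+\sqrt{1-r}\,\Xi_u)_{u\le k}$. The vector $\{A(ZU_u)\}_{u\le k}$ has the same limit.
\item $A(YU)=A(ZU)+\Lambda(\bPhi)/a_n+o_p\{1+\lambda(\bPhi)/\sqrt n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (1).} Choose the bases so that $U_1\T U_2=\diag(\chi_1,\dots,\chi_m)$ with $0\le\chi_j\le1$. The pairs of $j$th columns of $ZU_1$ and $ZU_2$ are then independent over $j$, with cross-covariance $\chi_jI_\nu$. Let $Q$ and $Q'$ project onto the orthogonal complements of the first $j$ columns of these two matrices. Put $t_j=\tr QQ'$ and $\nu_j=\nu-j$. If $x,x'$ are the next columns, then
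\[
t_{j+1}=t_j-\frac{x\T QQ'Qx}{x\T Qx}-\frac{x'^{\rm T}Q'QQ'x'}{x'^{\rm T}Q'x'}+\frac{(x\T QQ'x')^2}{(x\T Qx)(x'^{\rm T}Q'x')}.
\]
Given the earlier columns, the first two numerators have mean $t_j$, the denominator forms have mean $\nu_j$, and $x\T QQ'x'$ has mean $\chi_{j+1}t_j$. All five forms have variance $O(n)$. The three ratios lie in $[0,1]$, and $\nu_j\asymp n$. Therefore, uniformly in $j<m$,
\[
\E|t_{j+1}-F_j(t_j)|=O(n^{-1/2}),\qquad F_j(t)=t-2t/\nu_j+\chi_{j+1}^2t^2/\nu_j^2 .
\]
The map $F_j$ is $1$-Lipschitz on $[0,\nu_j]$. The numbers $\bar t_j=\nu_j^2/(\nu-\sum_{i\le j}\chi_i^2)$ lie in that interval and satisfy $\bar t_0=t_0$ and $\bar t_{j+1}=F_j(\bar t_j)+O(1/n)$. Summing the errors gives
\begin{equation}\label{eq:overlap}
t_m=\frac{(\nu-m)^2}{\nu-\tr P_1P_2}+O_p(\sqrt n).
\end{equation}

Let $\Pi_u$ project onto the range of $YU_u$. The ranges of $YU_u$ and $ZU_u$ lie in a common space of dimension at most $m+d$, so their projections differ by at most $2d$ in trace norm. Put $y_n=m/\nu$ and $\Delta_u=(\Pi_u-y_nI)/\{2\nu y_n(1-y_n)\}^{1/2}$. Then $\tr\Delta_u=0$, $2\tr\Delta_u^2=1$ and $\|\Delta_u\|\to0$. By \eqref{eq:overlap}, $2\tr\Delta_u\Delta_v\to r$ in probability for $u\ne v$.

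Represent the first $d$ rows of $H$ as $(gg\T)^{-1/2}g$, with $g$ a standard Gaussian $d\times\nu$ matrix. A linear combination of entries of the matrices $g\Delta_ug\T$ is a centered Gaussian quadratic form whose matrix has norm $o(1)$. So, given $Y$, these matrices have the limit stated in the lemma. The upper left $d\times d$ block $J_u$ of $H\Pi_uH\T$ satisfies
\[
J_u-y_nI=\{2y_n(1-y_n)/\nu\}^{1/2}\{g\Delta_ug\T+o_p(1)\}.
\]
The Woodbury identity gives $T(HYU_u)=J_u(I-J_u)^{-1}$. Expanding at $y_nI$, with $\ell/m=(1-y_n)/y_n+O(1/n)$, we get $A(HYU_u)=g\Delta_ug\T+o_p(1)$. This proves the first claim. The second follows by taking $M=0$, since $HZ$ has the law of $Z$.

\textbf{Part (2).} Let $X=ZU$, $W=X_\perp\T X_\perp$ and $a=M_0U$. Then
\[
T(YU)-T(ZU)=aW^{-1}a\T+aW^{-1}X_0\T+X_0W^{-1}a\T .
\]
For fixed $v$, the variable $v\T W^{-1}v$ has the law of $\|v\|^2/\chi^2_\ell$. By polarization, $\ell aW^{-1}a\T=\Lambda(\bPhi)+o_p\{\lambda(\bPhi)\}$. Since $\|W^{-1}\|=O_p(1/n)$ and $X_0$ is independent of $W$, the other two terms are $O_p\{\lambda(\bPhi)^{1/2}/n\}$. Multiplying by $\ell/a_n\asymp\sqrt n$ gives the claim.
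\end{proof}

\begin{theorem}\label{thm:BF}
Suppose Assumption 1 holds. Let $\Sigma$ be arbitrary and $\bPhi$ deterministic.
\begin{enumerate}
\item If $\Lambda(\bPhi)/a_n\to\Theta$, then $\log BF^{PL}\Rightarrow z\cM(\Xi+\Theta)-z^2/2$. Under $H_0$ this holds with $\Theta=0$.
\item $\log BF^{PL}\to\infty$ in probability if and only if $\lambda(\bPhi)/\sqrt n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $H_0$ each $f_{lk}$ has law $F_{m,\ell}$, so Lemma~\ref{lem:finite} gives $z_n:=\eta/s_n\to z$. Let $L_n(x)$ be the right side of \eqref{eq:BF} at $f_{\max}=1+s_nx$, and let $w=m/(m+\ell)$. A second order expansion gives, uniformly for bounded $x$,
\[
L_n(x)=\frac\nu2w(1-w)\Big(\eta s_nx-\frac{\eta^2}2\Big)+O(n^{-1/2})\to zx-\frac{z^2}2 .
\]
Part (1) follows from \eqref{eq:fmax} and Lemma~\ref{lem:finite}. Since the $e_{lk}$ span $\R^d$, we have $\cM_n\{\Lambda(\bPhi)\}\asymp\lambda(\bPhi)$. If $\lambda(\bPhi)/\sqrt n\to\infty$, then $\cM_n\{A(YU)\}\to\infty$ in probability, and so does $\log BF^{PL}$, because $L_n$ is increasing. Otherwise Part (1) applies along a subsequence.
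\end{proof}

The hypothesis of \cite[Theorem 1(2)(b)]{ZX} implies $\lambda(\bPhi)/n\to\infty$, so it is stronger than necessary by a factor $\sqrt n$. The ensemble can detect much less than even this threshold, as we show next.

\subsection{Quadratic approximation of an ensemble}

Let $h:\R^{\nu\times m}\to[0,1]$ be measurable and unchanged by right multiplication by orthogonal matrices. For a standard Gaussian $\nu\times m$ matrix $X$ put
\[
\pi_h=\E h(X),\qquad B_h=\frac1{2m}\E\{h(X)(XX\T-mI)\}.
\]

\begin{theorem}\label{thm:quad}
Let $\nu,m,p$ be arbitrary with $m\le p$, and let $Y=M+Z$ with $M$ any matrix of rank at most $d$. Let $U,U_1,U_2$ be independent copies of any random $p\times m$ matrix with orthonormal columns, independent of $Z$, and put $\bar P=\E UU\T$. Then
\begin{multline*}
\E\Big[\E\{h(YU)\mid Y\}-\pi_h-\tr B_h(Y\bar PY\T-mI)\Big]^2\\
\le C_d\,\E\Big(\frac{\tr P_1P_2+\|MU_1\|_F^4+\|MU_2\|_F^4}m\Big)^{3/2},
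\end{multline*}
where $C_d$ depends only on $d$.
\end{theorem}

What matters is that the exponent exceeds one, although $h$ need not be smooth and $\|MU\|_F$ may diverge. Keeping the first nonzero Hermite term is a classical device \cite{Taqqu}, and Mehler formulas for invariant functions of Gaussian matrices are developed in \cite{Notarnicola}. Averaging a likelihood ratio over rotations is borrowed from minimax lower bounds \cite{IS}.

\begin{proof}
Let $R(X)=h(X)-\pi_h-\tr B_h(XX\T-mI)$. The Hermite component of $h$ of degree two is invariant, so it has the form $\tr B'(XX\T-mI)$, and taking inner products gives $B'=B_h$. Components of odd degree vanish. Thus $R$ has only components of degree at least four, and
\begin{equation}\label{eq:Rbounds}
\E R^2+2m\|B_h\|_F^2=\var h\le1/4,\qquad \E R^4\le C_0
\end{equation}
for an absolute constant $C_0$. The left side of the theorem equals $\E R(YU_1)R(YU_2)$. We bound this for fixed $U_1,U_2$.

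\textbf{Step 1: reduction to one projection.} For $0\preceq C\preceq I_m$ and an independent copy $X'$ of $X$, define
\[
(S_Cf)(V)=\E f\{V+X'(I-C)^{1/2}\},\qquad \cQ_C(f)=\E\{(S_Cf)(XC^{1/2})\}^2 .
\]
By the conditional Jensen inequality, $\cQ_C(f)\le\cQ_{C'}(f)$ if $C\preceq C'\preceq I$. If $C=\diag(\chi_j)$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\cQ_C(f)=\sum_\omega\hat f(\omega)^2\prod_j\chi_j^{|\omega_j|},
\end{equation}
where $\hat f(\omega)$ are the orthonormal Hermite coefficients and $|\omega_j|$ is the degree in column $j$. By invariance we may assume that $U_1\T U_2=C$ is diagonal with entries in $[0,1]$, so that $\tr C^2=\tr P_1P_2$. With $f_u=R(\,\cdot+MU_u)$,
\[
|\E R(YU_1)R(YU_2)|=\Big|\sum_\omega\hat f_1(\omega)\hat f_2(\omega)\prod_j\chi_j^{|\omega_j|}\Big|\le\{\cQ_C(f_1)\cQ_C(f_2)\}^{1/2}.
\]
It is therefore enough to prove that, for $a$ of rank at most $d$,
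\begin{equation}\label{eq:goal}
\cQ_C\{R(\,\cdot+a)\}\le C_d(t/m)^{3/2},\qquad t=\tr C^2+\|a\|_F^4 .
\end{equation}

\textbf{Step 2: no shift.} We claim that for every $0\preceq C\preceq I$,
\begin{equation}\label{eq:null}
\cQ_C(R)\le(\tr C^2/m)^2 .
\end{equation}
By invariance take $C$ diagonal. Since $R$ is even in each column, only even $|\omega_j|$ occur. Group the terms of \eqref{eq:mehler} by the set $J=\{j:|\omega_j|>0\}$. The total weight $\sum\hat R(\omega)^2$ of a group depends only on $|J|$. The multiplier is at most $\prod_{j\in J}\chi_j^2$. By Maclaurin's inequality, the average of this product over sets of a given size is at most $(\tr C^2/m)^{|J|}$. So the groups with $|J|\ge2$ contribute at most $(\tr C^2/m)^2\,\E R^2$.

For $J=\{j\}$ the multiplier is at most $\chi_j^4$. The weight is $\|\varphi\|_2^2$, where $\varphi(x)=\E\{R(X)\mid Xu=x\}$ does not depend on the unit vector $u$. Let $\bar\varphi(X)$ be the average of $\varphi(Xu)$ over the unit sphere. Since $\varphi$ has only components of degree at least four,
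\[
\E\bar\varphi^2\le\|\varphi\|_2^2\iint(u\T u')^4\,du\,du'=\frac{3\|\varphi\|_2^2}{m(m+2)} .
\]
Also $\|\varphi\|_2^2=\E R\bar\varphi$. The Cauchy--Schwarz inequality now gives $\|\varphi\|_2^2\le3\E R^2/m^2$. These groups contribute at most $3(\tr C^2/m)^2\,\E R^2$, and \eqref{eq:null} follows from $\E R^2\le1/4$.

\textbf{Step 3: enlarging $C$.} If $t=0$, both sides of \eqref{eq:goal} vanish. If $t\ge m$, then \eqref{eq:goal} follows from $\E R(X+a)^2=O(1+\|a\|_F^4/m)$, a consequence of $0\le h\le1$ and \eqref{eq:Rbounds}. So let $0<t<m$.

Let $\mathcal V$ be spanned by the eigenvectors of $C$ with eigenvalue above $1/2$. Then $\dim\mathcal V\le4t$. Choose a subspace $\mathcal S\subset\R^m$ of dimension $k=\min(m,d+\lceil4t\rceil)$ that contains $\mathcal V$ and the rows of $a$. Let $\Pi$ project onto $\mathcal S$, and set
\[
c=\min(1,2\sqrt t),\qquad C'=c\,\Pi+2(I-\Pi)C(I-\Pi).
\]
We check that $C\preceq C'\preceq I$. If $\mathcal V\ne\{0\}$ then $c=1$, which settles the restriction to $\mathcal V$. The restriction of $C$ to $\mathcal V^\perp$ has norm at most $\min(1/2,\sqrt t)=c/2$. It is dominated by twice its block diagonal part for the decomposition $(\mathcal S\cap\mathcal V^\perp)\oplus\mathcal S^\perp$. This gives both inequalities. Since $\max(1,t)\le k\le d+1+4t$, we also have
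\begin{equation}\label{eq:Cprime}
\tr C'^2\le c^2k+4t\le4(d+3)t,\qquad \|a\|_F^4\le t\le c^2k .
\end{equation}

\textbf{Step 4: removing the shift.} Put $g=S_{C'}R$ and $V=XC'^{1/2}$. The left side of \eqref{eq:goal} is at most $\E g(V+a)^2$. Let $\Omega$ be Haar distributed on the orthogonal group of $\mathcal S$, acting as the identity on $\mathcal S^\perp$. It commutes with $C'$, so both $g$ and the law of $V$ are invariant under right multiplication by $\Omega$. Hence
\[
\E g(V+a)^2=\E g(V+a\Omega)^2=\E\{L(V)g(V)^2\},\qquad L(V)=\E_\Omega\exp\Big(\frac{\langle a\Omega,V\rangle}c-\frac{\|a\|_F^2}{2c}\Big).
\]
Diagonalizing $a\T a$ shows that $\langle a,a\Omega\rangle$ is $\|a\|_F^2$ times a convex combination of variables $\zeta$, each distributed as a coordinate of a uniform unit vector in $\R^k$. These satisfy $\E e^{x\zeta}\le e^{x^2/(2k)}$. With independent copies $\Omega_i$, Jensen's inequality and \eqref{eq:Cprime} give
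\[
\E L^8=\E\exp\Big(\frac1c\sum_{i<j\le8}\langle a\Omega_i,a\Omega_j\rangle\Big)\le\E\exp\Big(\frac{28}c\langle a,a\Omega\rangle\Big)\le\exp\Big(\frac{28^2\|a\|_F^4}{2c^2k}\Big)\le e^{392}.
\]
Moreover $\E g(V)^4\le\E R^4\le C_0$, and $\E g(V)^2=\cQ_{C'}(R)\le\{4(d+3)t/m\}^2$ by \eqref{eq:null}. H\"older's inequality,
\[
\E(Lg^2)\le(\E g^2)^{3/4}(\E L^8)^{1/8}(\E g^4)^{1/8},
\]
now proves \eqref{eq:goal}.
\end{proof}

\subsection{Distribution of the ensemble statistic}

To use Theorem~\ref{thm:quad} we need moments of $P$ for dense projections. That $\E P$ is close to the ridge matrix $K$ is known from the theory of sketching \cite{DLLM,DR,LeJeune}. We prove the relative bounds that we need under Assumption 2 alone.

\begin{lemma}\label{lem:P}
Let $\bPhi$ be standard Gaussian and $\rho\le1-\varepsilon$. There is a constant $C$, depending only on $\varepsilon$, such that for $m\ge C$ and every positive semidefinite $F$,
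\[
\E(\tr PF)^3\le C(\tr KF)^3,\qquad\var(\tr PF)\le\frac Cm(\tr KF)^2,\qquad -\frac C{\sqrt m}K\preceq\bar P-K\preceq\frac C{\sqrt m}K .
\]
\end{lemma}

\begin{proof}
Rescale and rotate so that $\kappa=1$ and $\Sigma$ is diagonal. Then $k_j=\sigma_j/(1+\sigma_j)$ and $\sum k_j(1-k_j)\ge\varepsilon m$. Write $\Gamma=\bPhi$ and $W=\Gamma\T\Sigma\Gamma$, so that $P=\Sigma^{1/2}\Gamma W^{-1}\Gamma\T\Sigma^{1/2}$. Write $\xi=O_*(b)$ if every fixed moment of $|\xi|/b$ is bounded for large $m$, with bounds depending only on $\varepsilon$ and the order. We use two standard facts \cite[Section 10.1]{HMT}.
\begin{itemize}
\item[(i)] If the two dimensions of a standard Gaussian matrix are at most $2m$ and differ by at least $\varepsilon m/3$, its pseudoinverse has norm $O_*(m^{-1/2})$.
\item[(ii)] If $F\succeq0$, $\|F\|=O(1)$ and $\tr F=O(m)$, then $\|F^{1/2}\Gamma\|=O_*(\sqrt m)$.
\end{itemize}

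Let $L=4/\varepsilon$ and $J=\{j:\sigma_j>L\}$. In this proof the subscripts $1$ and $2$ refer to the coordinates in $J$ and outside $J$. Since $\sum_Jk_j(1-k_j)\le m/(L+1)$, we have $\sum_{J^c}k_j\ge\varepsilon m-m/(L+1)$. Hence
\[
|J|\le(1+1/L)\sum_Jk_j\le(1-\varepsilon/2)m,\qquad \|\Sigma_2\|\le L,\qquad\tr\Sigma_2\le(1+L)m .
\]
So $\|\Gamma_1^+\|=O_*(m^{-1/2})$ and $\|\Sigma_2^{1/2}\Gamma_2\|=O_*(\sqrt m)$.

Next, $2\sigma_j\ge2k_j/(1+k_j)$. The latter numbers lie in $[0,1]$ and have sum at least $(1+\varepsilon/2)m$. Thus $2\Sigma$ dominates a convex combination of coordinate projections of rank $\lfloor(1+\varepsilon/2)m\rfloor$. The smallest eigenvalue is concave, so Jensen's inequality and (i) give $\|W^{-1}\|=O_*(1/m)$.

By Minkowski's inequality it suffices to prove the first two bounds for $F=xx\T$ with $x\T Kx=1$. Put $\delta=\Sigma^{1/2}x$, so that $\|x_1\|$ and $\|\delta_2\|$ are $O(1)$. Then
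\[
x\T Px\le2\|x_1\|^2+2\|W^{-1}\|\,\|\Gamma_2\T\delta_2\|^2=O_*(1),
\]
which is the first bound. The gradient of $x\T Px$ with respect to $\Gamma$ is $2vb\T$, where $b=W^{-1}\Gamma\T\delta$ and $v=\delta-\Sigma\Gamma b$. We have $\|b\|^2\le\|W^{-1}\|\,x\T Px=O_*(1/m)$. It follows that $\|v_2\|=O_*(1)$ and
\[
\|\Gamma_2\T v_2\|\le\|\Gamma_2\T\delta_2\|+\|\Gamma_2\T\Sigma_2\Gamma_2\|\,\|b\|=O_*(\sqrt m).
\]
Since $\Gamma\T v=0$, also $\|v_1\|\le\|\Gamma_1^+\|\,\|\Gamma_2\T v_2\|=O_*(1)$. The function $x\T Px$ is bounded, and it is smooth off an algebraic set of codimension at least two. The Gaussian Poincar\'e inequality therefore applies and gives the second bound.

By sign symmetry $\bar P$ is diagonal. If $g$ is the $j$th row of $\Gamma$, written as a column, then $P_{jj}=\sigma_jg\T W^{-1}g$. Gaussian integration by parts in $g$ gives
\[
\bar P_{jj}/\sigma_j=\E\{(1-P_{jj})\tr W^{-1}\}-\E(\sigma_jg\T W^{-2}g).
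\]
The last expectation is at most $\E\|W^{-1}\|=O(1/m)$. By the second bound, the covariance of $P_{jj}$ and $\tr W^{-1}$ is $O(m^{-1/2})$. The number $s=\E\tr W^{-1}$ is bounded above. It is also bounded below, because at least $\varepsilon m/2$ eigenvalues of $W$ are at most $\|\Gamma_2\T\Sigma_2\Gamma_2\|$. Therefore, uniformly in $j$,
\[
\bar P_{jj}=\{1+O(m^{-1/2})\}\frac{s\sigma_j}{1+s\sigma_j}.
\]
Sum over $j$ and use $\tr\bar P=m=\tr K$ to get
\[
O(\sqrt m)=\Big|\sum_j\frac{s\sigma_j}{1+s\sigma_j}-\sum_j\frac{\sigma_j}{1+\sigma_j}\Big|\ge\frac{|s-1|}{\max(1,s)}\,\varepsilon m .
\]
So $s=1+O(m^{-1/2})$, which proves the third bound.
\end{proof}

Applying the lemma first to $P_1$ given $P_2$, and then to $P_2$, we obtain under Assumptions 1 and 2
\begin{equation}\label{eq:moments}
\E(\tr P_1P_2)^3=O\{(\tr K^2)^3\},\qquad\frac{\tr P_1P_2}m=\rho+o_p(1).
\end{equation}
The lemma and polarization also give
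\begin{equation}\label{eq:signal}
\E\lambda(\bPhi)^3=O(\lambda^3),\qquad\Lambda(\bPhi)=\Lambda+O_p(\lambda/\sqrt m).
\end{equation}

\begin{theorem}\label{thm:law}
Suppose Assumptions 1 and 2 hold.
\begin{enumerate}
\item Let $\rho\to\rho_0$, put $r=(1-y)\rho_0/(1-y\rho_0)$, and define
\[
q_\Theta=\Pr\{\cM(\Theta+\sqrt r\,\Xi_0+\sqrt{1-r}\,\Xi_1)\ge z\mid\Xi_0\}.
\]
If $\Lambda/a_n\to\Theta$, then $\psi_N\Rightarrow q_\Theta$ when $N\to\infty$, and $N\psi_N$ converges to the mixed binomial law $\mathrm{Bin}(N,q_\Theta)$ when $N$ is fixed. For arbitrary means, the conditional law of $\psi_N^*$ given the data converges in probability to the corresponding limit with $\Theta=0$.
\item If $\rho\to0$, $N\to\infty$ and $\lambda=o(\sqrt m)$, then
\begin{equation}\label{eq:expansion}
\psi_N=\pi_n+\frac{\tr B(Y_0KY_0\T-mI)}{a_n}+\Big\{\frac{\pi(1-\pi)}N\Big\}^{1/2}\xi_n+o_p\Big(\sqrt\rho+\frac\lambda{\sqrt m}\Big).
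\end{equation}
Here $\pi_n\to\pi$ is the null probability of a vote, which does not depend on $\Sigma$, and $\xi_n$ is asymptotically standard normal given $Y$. The same expansion holds for $\psi_N^*$, with $(HZ)_0$ in place of $Y_0$ and with $\xi_n$ asymptotically standard normal given $(Y,H)$.
\item If $\rho\to0$, $N\to\infty$, $\lambda=O(D)$ and Assumption 3 holds, then
\[
\frac{\psi_N-\pi_n-\tr(B\Lambda)/a_n}{v(\rho)}\Rightarrow\mathcal N(0,1),\qquad v(\rho)^2=(1-y)\rho\tr B^2+\frac{\pi(1-\pi)}N .
\]
Given the data, the law of $(\psi_N^*-\pi_n)/v(\rho)$ converges in probability to $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} The moment $\E\psi_\infty^k$ is the probability that $k$ independent projections all vote for $H_1$. Condition on them and use \eqref{eq:moments}, \eqref{eq:signal} and Lemma~\ref{lem:finite}. This gives $\E\psi_\infty^k\to\E q_\Theta^k$ for every $k$, so $\psi_\infty\Rightarrow q_\Theta$. Given the data, $N\psi_N$ is $\mathrm{Bin}(N,\psi_\infty)$, and both limits follow. For $\psi_N^*$, apply the same argument to conditional moments, using the conditional statement in Lemma~\ref{lem:finite}(1).

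\textbf{Part (2).} Take $h(X)=\mathbf 1[\cM_n\{A(X)\}\ge z_n]$, so that $\pi_h=\pi_n$. Theorem~\ref{thm:quad}, \eqref{eq:moments} and \eqref{eq:signal} give
\begin{equation}\label{eq:lin}
\psi_\infty=\pi_n+\tr B_h(Y\bar PY\T-mI)+O_p\{(\rho+\lambda^2/m)^{3/4}\}.
\end{equation}
The remainder is $o_p(\sqrt\rho+\lambda/\sqrt m)$.

We now compute $B_h$. Since $h$ is unchanged by orthogonal transformations of the last $\nu-d$ rows, $B_h=\diag(B_n,b_nI_{\nu-d})$ with $B_n$ of size $d\times d$. Since $h$ is scale invariant, $h(X)$ is independent of $\|X\|_F$. So $\tr B_h=0$ and $b_n=-\tr B_n/(\nu-d)$.

Put $W_0=X_0X_0\T$. We can write $T(X)=W_0^{1/2}W_1^{-1}W_0^{1/2}$, where $W_1$ is a standard $d\times d$ Wishart matrix with $\nu-m$ degrees of freedom, independent of $W_0$ \cite[Theorem 3.2.11]{Muirhead}. Hence
\[
\Big(\frac{W_0-mI}{\sqrt{2m}},\,A(X)\Big)\Rightarrow\big(\Xi_0,\ \sqrt{1-y}\,\Xi_0+\sqrt y\,\Xi_1\big).
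\]
The first component has bounded second moments. In the limit, its conditional mean given the second component is $\sqrt{1-y}$ times that component. So $\sqrt{2m}\,B_n\to\sqrt{1-y}\,B$. That is, $a_nB_n\to B$ and $b_n=O(n^{-3/2})$.

The last $\nu-d$ rows contribute to \eqref{eq:lin} a centered term with variance $2b_n^2(\nu-d)\tr\bar P^2=O(\rho/n)$. For the first $d$ rows,
\begin{equation}\label{eq:split}
Y_0KY_0\T-mI=\Lambda+(Z_0KZ_0\T-mI)+O_p\{(\lambda\|K\|)^{1/2}\}=O_p(\|K\|_F+\lambda).
\end{equation}
Since $\tr(\bar P-K)=0$, the same computation and Lemma~\ref{lem:P} give $Y_0(\bar P-K)Y_0\T=o_p(\|K\|_F+\lambda)$. This proves \eqref{eq:expansion} for $N=\infty$, and it shows that $\psi_\infty\to\pi$ in probability. For finite $N$, put $\xi_n=\sqrt N(\psi_N-\psi_\infty)/\{\pi(1-\pi)\}^{1/2}$ and apply the binomial central limit theorem given $Y$.

For the rotated statistic, apply Theorem~\ref{thm:quad} given $H$, with mean $HM$. As $\|HMU\|_F=\|MU\|_F$, \eqref{eq:lin} holds with $HY$ in place of $Y$. The trace norm of $B_h$ is $O(m^{-1/2})$. Averaging over $H$, the term quadratic in $M$ has absolute mean $O\{\lambda/(n\sqrt m)\}$. The term linear in $M$ has second moment $4\|B_h\|_F^2\|M\bar P\|_F^2/\nu=O\{\lambda\|K\|/(nm)\}$. Both are negligible. What remains is the null expression for the standard Gaussian matrix $HZ$, which was treated above.

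\textbf{Part (3).} Note that $v(\rho)\asymp D/\sqrt m$, so the remainder in \eqref{eq:expansion} is $o_p\{v(\rho)\}$. By Assumption 3, the cross term in \eqref{eq:split} is $o_p(D)$. The variable $\tr B(Z_0KZ_0\T-mI)/a_n$ is a weighted sum of independent centered $\chi_1^2$ variables. Its weights are uniformly $o\{v(\rho)\}$, and its variance is asymptotic to $(1-y)\rho\tr B^2$. The first claim follows by taking characteristic functions, first conditionally on $Y$.

For the second claim we use Hoeffding's argument \cite{Hoeffding}. Take two conditionally independent copies of $\psi_N^*$, and let $F,F'$ be the first $d$ rows of their rotations. Since $F'F\T\to0$ in probability, Gram--Schmidt orthogonalization gives a matrix $\tilde F$ with orthonormal rows, $\tilde FF\T=0$ and $\|\tilde F-F'\|_F\to0$ in probability. Replacing $F'$ by $\tilde F$ changes $\tr B(F'ZKZ\T F'^{\rm T})$ by a conditionally centered variable with conditional variance
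\[
2\,\|F'^{\rm T}BF'-\tilde F\T B\tilde F\|_F^2\,\tr K^2=o_p(\tr K^2).
\]
The matrices $FZ$ and $\tilde FZ$ are independent and standard Gaussian. By Part (2), the two standardized copies therefore converge jointly to independent standard normal variables. So the conditional distribution function at any $x$ has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. This proves the claim.
\end{proof}

\subsection{Power of the ensemble test}

The following is our main result.

\begin{theorem}\label{thm:power}
The test \eqref{eq:test} has level at most $\alpha$ for all sample sizes and all $p$, $N$ and $\Sigma$. Suppose Assumptions 1 and 2 hold, and let $2\le N\le\infty$ vary with $n$ in any way.
\begin{enumerate}
\item If $\rho\to0$, $N\to\infty$ and Assumption 3 holds, then for every sequence of means
\begin{equation}\label{eq:power}
\beta_n=\Phi\left(-z_\alpha+\frac{\tr B\Lambda}{\Big\{2\tr B^2\,\tr K^2+\dfrac{2\pi(1-\pi)}{1-y}\,\dfrac mN\Big\}^{1/2}}\right)+o(1).
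\end{equation}
\item If $\rho\to\rho_0>0$, $N\to\infty$ and $\Lambda/a_n\to\Theta$, then $\beta_n\to\Pr(q_\Theta>c_0)<1$, where $c_0$ is the $1-\alpha$ quantile of $q_0$. For $G=2$ this says that $\beta_n=\Phi[-z_\alpha+\lambda\{(1-y\rho)/(2\tr K^2)\}^{1/2}]+o(1)$.
\item $\beta_n\to1$ if
\begin{equation}\label{eq:boundary}
\frac{\sum_gn_g(\mu_g-\bar\mu)\T(\Sigma+\kappa I)^{-1}(\mu_g-\bar\mu)}{(\tr K^2+m/N)^{1/2}}\to\infty .
\end{equation}
Under Assumption 3, condition \eqref{eq:boundary} is also necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
The cut-off $\hat c$ is unchanged when $Y$ is multiplied on the left by an orthogonal matrix. Under $H_0$, $HY$ has the law of $Y$. So $(\psi_N,\hat c)$ has the law of $(\psi_N^*,\hat c)$, and the level is at most $\alpha$.

\textbf{Part (1), when $\lambda=O(D)$.} Theorem~\ref{thm:law}(3) gives $\hat c=\pi_n+\{z_\alpha+o_p(1)\}v(\rho)$, and then \eqref{eq:power}.

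\textbf{Part (2).} Here $0<r<1$. Write $\Xi_0$ as its traceless part plus $\zeta I$, where $\zeta$ is normal and independent of that part. Then $q_\Theta$ is continuous and strictly increasing in $\zeta$, with limits $0$ and $1$. Its law therefore has no atoms and has support $[0,1]$. By Theorem~\ref{thm:law}(1), $\hat c\to c_0\in(0,1)$ in probability, and the claim follows. For $G=2$, $q_\Theta$ is a fixed increasing function of $\Theta+\sqrt r\,\Xi_0$, so the limit is $\Phi(-z_\alpha+\Theta/\sqrt r)$. This is the stated formula.

\textbf{Part (3).} Passing to subsequences, we may assume that $\rho\to\rho_0<1$, that $N$ is fixed or tends to infinity, and that either $\Lambda/a_n\to\Theta$ or $\lambda/\sqrt m\to\infty$. Suppose $\lambda/D\to\infty$. There are three cases.

(a) $\Theta=0$. Then $D=o(\sqrt m)$, so $\rho\to0$ and $N\to\infty$. By Theorem~\ref{thm:law}(2) and \eqref{eq:split},
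\[
\psi_N-\pi_n=\tr(B\Lambda)/a_n+o_p(\lambda/\sqrt m),\qquad\psi_N^*-\pi_n=o_p(\lambda/\sqrt m).
\]
The second relation and Markov's inequality give $\hat c-\pi_n=o_p(\lambda/\sqrt m)$. Since $B$ is positive definite, $\beta_n\to1$.

(b) $\Theta\ne0$. Again $\rho\to0$ and $N\to\infty$, so $r=0$. Theorem~\ref{thm:law}(1) gives $\hat c\to\pi$ and $\psi_N\to\Pr\{\cM(\Theta+\Xi)\ge z\}$ in probability. The last limit exceeds $\pi$, because $\Theta\succeq0$ and some $e_{lk}\T\Theta e_{lk}$ is positive.

(c) $\lambda/\sqrt m\to\infty$. By \eqref{eq:signal} and Lemma~\ref{lem:finite}(2), $\E\psi_N\to1$. Since $r<1$, we have $0<q_0<1$ almost surely. So the limit law of $\psi_N^*$ gives the point $1$ mass zero if $N\to\infty$, and mass $\E q_0^N<\pi\le\alpha$ if $N\ge2$ is fixed. Hence there is $x<1$ with $\Pr(\hat c\le x)\to1$, and $\beta_n\to1$.

This proves sufficiency. It also completes Part (1), since both sides of \eqref{eq:power} tend to one along any subsequence on which $\lambda/D\to\infty$.

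Conversely, suppose $\lambda=O(D)$ along a subsequence. Then $\lambda=O(\sqrt m)$, so we may assume that $\Lambda/a_n\to\Theta$. If $N$ is fixed, then $1-\beta_n\ge\Pr(\psi_N=0)\to\E(1-q_\Theta)^N>0$. If $N\to\infty$, then $\beta_n$ stays away from one by Part (1) when $\rho_0=0$, and by Part (2) when $\rho_0>0$.
\end{proof}

The power in \eqref{eq:power} can be the best possible. The lower bound below is the standard one for the Gaussian sequence model \cite{IS}. The new point is that the vote count attains it.

\begin{corollary}\label{cor:minimax}
Suppose Assumption 1 holds, $\rho\to0$, $N\rho\to\infty$ and $\|K\|^2/\tr K^2\to0$. Let $G=2$ or $\theta_1=\dots=\theta_G$, and fix $t>0$. The infimum of $\beta_n$ over the means with $\lambda\ge t(2d\tr K^2)^{1/2}$ tends to $\Phi(t-z_\alpha)$. No sequence of level $\alpha$ tests has a larger limiting worst-case power on this set, even if $\Sigma$ is known.
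\end{corollary}

\begin{proof}
In the balanced case the $w_{lk}$ in \eqref{eq:B} are equal by symmetry, and $\sum e_{lk}e_{lk}\T=(G/2)I$. So in both cases $B$ is a multiple of $I$, and \eqref{eq:power} becomes $\beta_n=\Phi\{-z_\alpha+\lambda/(2d\tr K^2)^{1/2}\}+o(1)$. This proves the first claim.

For the second, work in an eigenbasis of $K$ and take $\bar\mu=0$. Give $M_0$ independent entries $M_{ij}=\pm b_j$ with fair signs, where $b_j^2=tk_j\{2/(d\tr K^2)\}^{1/2}$. Then $\lambda=t(2d\tr K^2)^{1/2}$, $d\sum_jb_j^4=2t^2$ and $\max_jb_j\to0$. Under $M=0$, the log likelihood ratio of this mixture is
\[
\sum_{i\le d,\,j}\Big\{\log\cosh(b_jY_{ij})-\frac{b_j^2}2\Big\}=\sum_{i\le d,\,j}\Big\{\frac{b_j^2(Y_{ij}^2-1)}2-\frac{b_j^4Y_{ij}^4}{12}\Big\}+o_p(1)\Rightarrow\mathcal N(-t^2/2,t^2).
\]
The Neyman--Pearson lemma and Le Cam's third lemma bound the average power by $\Phi(t-z_\alpha)+o(1)$.
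\end{proof}

\begin{corollary}\label{cor:size}
Suppose Assumptions 1 and 3 hold, $\rho\to0$ and $N\to\infty$. If the cut-off is the $1-\alpha$ quantile of the null law of $\psi_N$ under the identity covariance, then the null rejection probability under $\Sigma$ is
\[
1-\Phi\Big\{z_\alpha\frac{v(m/p)}{v(\rho)}\Big\}+o(1).
\]
Its lower limit is at least $\alpha$. It tends to $\alpha$ if and only if $\rho-m/p=o(m/p+1/N)$.
\end{corollary}

\begin{proof}
For the identity covariance, $K=(m/p)I$ and $m/p\le\rho\to0$, so Theorem~\ref{thm:law}(3) applies. The cut-off is therefore $\pi_n+\{z_\alpha+o(1)\}v(m/p)$. Now apply Theorem~\ref{thm:law}(3) under $\Sigma$, where $\pi_n$ is the same.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item By \eqref{eq:B}, the quadratic form in \eqref{eq:expansion} is, to first order, a centered version of
\[
\sum_{\cP}w_{lk}\,n_{0,lk}(\overline X_l-\overline X_k)\T(\Sigma+\kappa I)^{-1}(\overline X_l-\overline X_k).
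\]
Each Bayes factor uses only the most discrepant pair, but the ensemble adds the evidence from all pairs.
\item Condition \eqref{eq:boundary} can hold with $\lambda=o(\sqrt n)$. Then every single Bayes factor has its null limit law, by Theorem~\ref{thm:BF}, and yet the ensemble is consistent.
\item Theorem~\ref{thm:law} shows that the null law of $\psi_N$ depends on $\Sigma$ even in the limit, contrary to the invariance suggested in \cite[Section 2.3]{ZX}. A finite-sample failure of this kind was shown earlier for averaged $p$-values in \cite{PRAPTT}.
\end{enumerate}

\section{Application}\label{sec:app}

Suppose Assumption 1 holds, $p\ge2m$, and the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. The $k_j$ are then within constant factors of each other, so $k_j\asymp m/p$ and $(\sigma_j+\kappa)^{-1}\asymp m/p$. Assumptions 2 and 3 hold. With $\Delta^2=\max_{\cP}\|\delta_{lk}\|^2$ we have $\lambda\asymp n^2\Delta^2/p$ and $\tr K^2\asymp n^2/p$. For all $2\le N\le\infty$, Theorem~\ref{thm:power} gives
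\[
\beta_n\to1\quad\text{if and only if}\quad\Delta^2\gg\frac{\sqrt p}n+\frac p{n^{3/2}\sqrt N}.
\]
The first term is the minimax rate, already for known $\Sigma=I$ \cite{IS}. It is attained if and only if $N$ is at least of order $p/n$. Table~\ref{tab:rates} compares the conditions.

\begin{table}[ht]
\centering
\caption{Order that $\Delta^2$ must exceed in the consistency theorems, for well-conditioned $\Sigma$.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Source & Groups & Projections & Order\\
\midrule
\cite{ZX} & $G\ge2$ & fixed $N$ & $p/n$\\
\cite{RAPTT,Ouyang,PRAPTT,Zhao} & $G=2$ & fixed $N$ & $p/n^{3/2}$\\
Theorem~\ref{thm:power} (also necessary) & $G\ge2$ & $2\le N\le\infty$ & $\sqrt p/n+p/(n^{3/2}\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

Now let $p/n\to\infty$. Then $\kappa\sim\tr\Sigma/m$ and $\rho\sim m\tr\Sigma^2/(\tr\Sigma)^2$. For $G=2$ and $N\to\infty$, formula \eqref{eq:power} reads
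\[
\beta_n=\Phi\Big\{-z_\alpha+\frac{n_{0,12}\|\delta_{12}\|^2}{(2\tr\Sigma^2)^{1/2}}\Big(1+\frac{c_*}{N\rho}\Big)^{-1/2}\Big\}+o(1),\qquad c_*=\frac{\alpha(1-\alpha)}{(1-y)\Phi'(z_\alpha)^2}.
\]
Without the last factor, this is the power of the tests in \cite{BS,CQ}. That factor is the exact cost of using finitely many votes. For $\alpha=0.05$ and $y=1/2$, $c_*\approx8.9$.

Finally, take the autoregressive matrix $\Sigma=(0.6^{|i-j|})$ from the simulations of \cite{ZX}. Here $p\tr\Sigma^2/(\tr\Sigma)^2\to1.36/0.64=2.125$. If $p/n\to\infty$ and $Nn/p\to\infty$, Corollary~\ref{cor:size} shows that the identity-calibrated test of nominal level $0.05$ has limiting size $1-\Phi(z_{0.05}/\sqrt{2.125})\approx0.13$, for every $G$. If instead $N\to\infty$ with $Nn/p\to0$, the size tends to $0.05$, but the minimax rate is lost.

\section{Conclusion}\label{sec:concl}

We have found the detection boundary and the limiting power of the pooled Bayes factor ensemble, for any growth of the dimension and of the number of projections. With rotation calibration the test has finite-sample level. With enough projections it can be asymptotically minimax, in a range of signals where each Bayes factor alone is uninformative.

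The results assume normal data, a common covariance matrix and a fixed number of groups, and they exclude the case $\rho\to1$. Theorem~\ref{thm:quad} applies as stated to the paired Bayes factor of \cite{ZX}, to averaged $p$-values, and to sparse projections. We have not derived their power functions. That would require the corresponding matrix $B_h$ and, for sparse projections, an analogue of Lemma~\ref{lem:P}.

\end{document}
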